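# A Dimension Count for the VC Dimension of Sigmoidal and General Pfaffian Neural Networks

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Karpinski and Macintyre which bounds the VC dimension of a formula in $s$ smooth functions and $l$ parameters by $2\log B+(16+2\log s)\,l$, where $B$ bounds the number of components of the level manifolds. Its topological core is replaced by a count of linear conditions on a multilinear polynomial, and the constant 16 drops to 6. Sard's theorem is the only result quoted in the proof. We also derive in full the bound $O((lm)^2)$ for sigmoidal networks with $l$ weights and $m$ nodes, and its Pfaffian analogue.

## INTRODUCTION

Our subject is the VC dimension of classes defined by smooth equations and inequalities. Karpinski and Macintyre [KM97, Theorem 2] bounded it in terms of the number of connected components of level sets. Together with Khovanskii's estimates [K91], this gave the first polynomial bound for sigmoidal networks and answered a question of Maass.

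The proof in [KM97], like the textbook version [AB99, Chap. 7], passes from truth patterns to the components of the complement of an arrangement of hypersurfaces. These are counted by a theorem of Warren [W68] on how submanifolds in general position cut a manifold. Another route, developed for polynomials in [BPR96] and for Pfaffian functions in [Z03], takes four perturbed copies of each function, replaces the sign cells by closed sets, and finds a component of a variety inside each component of those sets. There is also a version using Mayer–Vietoris sequences [BPR05].

All these arguments count connected cells, whereas the VC dimension only requires the number of truth patterns. That number is the dimension of a vector space, and we bound it by expanding a polynomial (Lemma 2). The lemma holds in every topological space, with no cells, separation properties, transversality or homology. Sard's theorem is then applied once, and one line of arithmetic finishes the proof.

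We know of no earlier statement of Lemma 2, but its ingredients have precedents. Its right-hand side is Warren's. Polynomials in the indicators of half-spaces, and their jumps across hyperplanes, were studied by Varchenko and Gelfand [VG87]. Dimension counts are known for the Sauer–Shelah lemma [FP83; S97] and for zero patterns [RBG01]. The passage to small generic thresholds is taken from [KM97].

Section 1 fixes the hypotheses, and Section 2 is the whole proof of the main theorem. Sections 3 and 4 supply the value of $B$ for Pfaffian formulas and for networks. The method of Section 3 is Khovanskii's. We include it so that the network bound does not rest on a quoted Pfaffian estimate.

## 1. THE SETTING

**1.1.** Let $l,s\ge1$, and let $\tau_1,\dots,\tau_s$ be $C^\infty$ real functions of $(v,y)\in\mathbb R^k\times\mathbb R^l$. Let $\Phi(v,y)$ be a Boolean combination of the atoms $\tau_i>0$ and $\tau_i=0$. The class $\mathscr C_\Phi$ consists of the sets $\{v:\Phi(v,y)\}$ for $y\in\mathbb R^l$. It *shatters* a finite set if it cuts out all its subsets, and its *VC dimension* is the supremum of the sizes of the shattered sets.

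We write $b(Z)$ for the number of connected components of $Z$, so $b(\varnothing)=0$. Logarithms have base 2.

**1.2.** A point $c\in\mathbb R^r$ is a *regular value* of a $C^\infty$ map $F:M\to\mathbb R^r$ on a manifold $M$ if $dF$ is surjective at every point of $F^{-1}(c)$. The fibre is then empty or a submanifold of codimension $r$, and it must be empty if $r>\dim M$. *Sard's theorem* [M65] says that almost every $c\in\mathbb R^r$ is a regular value.

**1.3. Assumption.** There is a number $B\ge1$ with the following property. If $1\le r\le l$ and each coordinate of $F:\mathbb R^l\to\mathbb R^r$ has the form $\tau_i(a,\cdot)$ for some $i$ and some $a\in\mathbb R^k$, then $b(F^{-1}(c))\le B$ for every regular value $c$.

In [KM97] this bound is required of every fibre which is a submanifold of codimension $r$, so their assumption implies ours.

## 2. THE MAIN RESULT

**2.1.** The following is [KM97, Theorem 2], with 6 in place of 16.

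**THEOREM 1.** *Under Assumption 1.3,*
$$\operatorname{VC-Dim}(\mathscr C_\Phi)\le 2\log B+(6+2\log s)\,l .$$

**2.2.** We first count the values of a vector of bits, each of which can change only on a given set.

**LEMMA 2.** *Let $X$ be a topological space, $W_1,\dots,W_V\subseteq X$, and $\chi=(\chi_1,\dots,\chi_V):X\to\{0,1\}^V$. Suppose that each $\chi_j$ is constant in a neighbourhood of every point outside $W_j$. Put $W_J=\bigcap_{j\in J}W_j$, with $W_\varnothing=X$. Then*
$$|\chi(X)|\le\sum_{J\subseteq\{1,\dots,V\}}b(W_J).$$

*Proof.* Call the sum $N$; we may assume it is finite. Consider real polynomials $p(x_1,\dots,x_V)$ of degree at most one in each variable, and write $\partial_J=\prod_{j\in J}\partial/\partial x_j$. For each $J$, pick one point $y$ in each component of $W_J$ and require that
$$(\partial_Jp)(\chi(y))=0. \tag{1}$$
These are $N$ linear conditions on $p$. We show, by downward induction on $|J|$, that they force (1) at *every* $y\in W_J$.

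Fix $y\in W_J$. For $y'$ near $y$, the vector $h=\chi(y')-\chi(y)$ has $h_j=0$ whenever $y\notin W_j$. Since $p$ is multilinear, Taylor's formula reads
$$(\partial_Jp)(\chi(y'))=\sum_{K\supseteq J}(\partial_Kp)(\chi(y))\prod_{j\in K\setminus J}h_j .$$
Every term with $K\ne J$ is zero: if $y\in W_K$ the derivative vanishes by induction, and otherwise the product vanishes. So $(\partial_Jp)\circ\chi$ is locally constant on $W_J$. It has a zero in each component, and therefore vanishes on $W_J$.

Taking $J=\varnothing$, we see that our $N$ conditions force $p$ to vanish on $\chi(X)$. But a multilinear polynomial can take arbitrary values on $\{0,1\}^V$, so those vanishing on $\chi(X)$ form a subspace of codimension $|\chi(X)|$. Hence $|\chi(X)|\le N$. ∎

**2.3.** *Proof of Theorem 1.* Suppose that $\{a_1,\dots,a_V\}$ is shattered, using a finite set $Y$ of parameters. Take $\varepsilon>0$ smaller than all the nonzero numbers $|\tau_i(a_j,y)|$ with $y\in Y$. Let $t\in(0,\varepsilon)^V$, to be chosen below.

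Let $\chi_j(y)$ be the truth value of $\Phi(a_j,y)$ after each atom $\tau_i>0$ is replaced by $\tau_i>t_j$, and each atom $\tau_i=0$ by $|\tau_i|<t_j$. This changes nothing for $y\in Y$, so $\chi:\mathbb R^l\to\{0,1\}^V$ is onto. By continuity, $\chi_j$ is constant near every point outside
$$W_j=\{y:\ |\tau_i(a_j,y)|=t_j\text{ for some }i\}.$$

If $|J|=r\ge1$, then $W_J$ is the union of the fibres over $(t_j)_{j\in J}$ of the $(2s)^r$ maps
$$y\mapsto\bigl(\pm\tau_{i_j}(a_j,y)\bigr)_{j\in J},$$
one for each choice of indices and signs. There are finitely many such maps in all, so by Sard's theorem almost every $t$ makes all these values regular. Fix such a $t$. Then $W_J$ is empty for $r>l$. For $r\le l$, moving the signs to the $t_j$ and applying Assumption 1.3 gives $b(W_J)\le(2s)^rB$. Also $b(W_\varnothing)=1\le B$. Lemma 2 now yields
$$2^V\le B\sum_{r=0}^{l}\binom Vr(2s)^r\le B(6s)^l\sum_{r=0}^{V}\binom Vr3^{-r}=B(6s)^l\left(\tfrac43\right)^V .$$
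As $4/3<\sqrt2$, we get $V\le2\log B+2l\log(6s)$, and $2\log6<6$. ∎

## 3. APPLICATION TO PFAFFIAN FORMULAS

**3.1.** Throughout, $d,D\ge1$ are integers. Smooth functions $f_1,\dots,f_q$ on $\mathbb R^l$ form a *Pfaffian chain* of length $q$ and degree $\le D$ if
$$\partial f_i/\partial y_j=R_{ij}(y,f_1,\dots,f_i)$$
for polynomials $R_{ij}$ of degree $\le D$. Fix such a chain. A function has *degree $\le d$* if it is a polynomial of degree $\le d$ in $y$ and $f=(f_1,\dots,f_q)$. Its partial derivatives then have degree $\le d+D$.

A solution of a square system is *nondegenerate* if the Jacobian there is nonzero. We use two more classical facts:

* A compact smooth curve without boundary is a finite disjoint union of circles [M65, Appendix].
* (Bézout.) A system of $n$ polynomial equations of degrees $d_1,\dots,d_n$ in $\mathbb R^n$ has at most $d_1\cdots d_n$ nondegenerate solutions [BCR98, Lemma 11.5.1].

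**3.2.** *Counting solutions.* The next lemma and its Rolle argument are due to Khovanskii [K91]. A detailed recent account, which also uses the auxiliary sphere, is [LN26]. We introduce variables for the whole chain at once, which shortens the degree count.

**LEMMA 3.** *If the coordinates of $G:\mathbb R^l\to\mathbb R^l$ have degree $\le d$, then $G(y)=c$ has at most $2^{q(q-1)/2}\,d^{\,l}\,(l(d+D))^q$ nondegenerate solutions.*

*Proof.* Take $N\ge1$ such solutions. In the space with coordinates $(y,u,w)\in\mathbb R^l\times\mathbb R^q\times\mathbb R$, put
$$g_i=u_i-f_i(y),\qquad M_i=\{g_1=\dots=g_i=0\},\qquad \omega_i=du_i-\sum_jR_{ij}(y,u_1,\dots,u_i)\,dy_j .$$
Each $M_i$ is a closed submanifold of codimension $i$, and $\omega_i=dg_i$ at its points. Call a polynomial map $\Psi:\mathbb R^{l+q+1}\to\mathbb R^{\dim M_i}$ *good for $M_i$* if one of its coordinates is $\rho=|y|^2+|u|^2+w^2$ and some value has at least $2N$ nondegenerate preimages under $\Psi|M_i$.

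Write $G(y)=P(y,f(y))$ with $P$ polynomial of degree $\le d$. Then $(P,\rho)$ is good for $M_q$. Indeed, for a large value of $\rho$ each of our solutions gives two points $(y,f(y),\pm w)$, at which the Jacobian is $\pm2w\det dG\ne0$.

Suppose $\Psi$ is good for $M_i$, where $i\ge1$, and form the polynomial
$$\Delta=\det(d\Psi,\omega_1,\dots,\omega_i).$$
We claim that $(\Psi,\Delta)$ is good for $M_{i-1}$. Nondegenerate preimages persist under small changes of the value. So by Sard's theorem there is a value $c'$, regular for both $\Psi|M_i$ and $\Psi|M_{i-1}$, with at least $2N$ preimages in $M_i$. The smooth curve $\Gamma=M_{i-1}\cap\Psi^{-1}(c')$ is compact, because $\rho$ is constant on it.

Along $\Gamma$, the rows $d\Psi,\omega_1,\dots,\omega_{i-1}$ are independent and annihilate the tangent line. Their vector of cofactors is therefore a continuous, nowhere zero tangent field $\xi$, and $\Delta=\omega_i(\xi)$. At a zero of $g_i$ on $\Gamma$ we have $\Delta=dg_i(\xi)$, which is nonzero because $c'$ is regular for $\Psi|M_i$.

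Thus these zeros are simple, and $\Delta$ has opposite signs at consecutive zeros on each circle. There are at least $2N$ arcs between consecutive zeros, and $\Delta$ takes every sufficiently small value inside each of them. Choosing such a value regular for $\Delta|\Gamma$ proves the claim.

It remains to count degrees. The rows $\omega_1,\dots,\omega_i$ have nonconstant entries only in the $l$ columns $dy_j$. Hence
$$\deg\Delta\le lD+\sum_\nu(\deg\Psi_\nu-1).$$
The right side is at most $S=l(d+D)$ for $\Psi=(P,\rho)$, and it at most doubles when $\Delta$ is appended. After $q$ steps we have a good map for $M_0=\mathbb R^{l+q+1}$, and Bézout's inequality gives
$$2N\le d^{\,l}\cdot2\cdot\prod_{i=0}^{q-1}(2^iS).\qquad∎$$

**3.3.** *Counting components.* Here we use a standard critical point argument, in the tradition of [M64].

**LEMMA 4.** *If the coordinates of $F:\mathbb R^l\to\mathbb R^r$ have degree $\le d$, then every fibre $Z=F^{-1}(c)$ satisfies*
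$$b(Z)\le2^{q(q-1)/2}\,l^{\,q}\,(2d+2D)^{l+q}.$$

*Proof.* Suppose $b(Z)\ge N\ge1$. By repeated splitting, $Z$ is a disjoint union of $N$ nonempty closed sets. Take disjoint open neighbourhoods $U_1,\dots,U_N$ of these sets in $\mathbb R^l$; their boundaries miss $Z$. Pick $p_i\in Z\cap U_i$, and replace each $U_i$ by its intersection with an open ball about the origin containing all the $p_i$. The compact set $\{y\in\partial U_i:|y|\le|p_i|\}$ still misses $Z$. So for large $T$ the function
$$H(y)=|y|^2+T\,|F(y)-c|^2$$
exceeds $H(p_i)$ everywhere on $\partial U_i$, for each $i$.

The same holds for $H(y)-\langle e,y\rangle$ when $e\in\mathbb R^l$ is small. This function then has a local minimum in each $U_i$, at which $\nabla H=e$. Taking $e$ to be a regular value of $\nabla H$, we obtain $N$ nondegenerate solutions. Apply Lemma 3 to $\nabla H$, whose coordinates have degree $\le2d+D$. ∎

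**3.4.** We can now apply the main theorem.

**THEOREM 5.** *Let $\tau_1,\dots,\tau_s$ have degree $\le d$ with respect to a Pfaffian chain on $\mathbb R^{k+l}$ of length $q$ and degree $\le D$. Then*
$$\operatorname{VC-Dim}(\mathscr C_\Phi)\le lq(lq-1)+2lq\log l+2l(q+1)\log(2d+2D)+(6+2\log s)\,l .$$

*Proof.* A map $F$ as in 1.3 involves at most $l$ points $a$. Substitute each for $v$ in the chain, and concatenate the results. This gives a chain on $\mathbb R^l$ of length $\le lq$ and degree $\le D$. By Lemma 4, Theorem 1 applies with
$$B=2^{lq(lq-1)/2}\,l^{\,lq}\,(2d+2D)^{l(q+1)}.\qquad∎$$

## 4. APPLICATION TO SIGMOIDAL NETWORKS

**4.1.** Let $A$ be a feedforward network with inputs $v\in\mathbb R^k$, weights $y\in\mathbb R^l$ and activation $\sigma(x)=1/(1+e^{-x})$. List its $m$ computation nodes in order of evaluation, with the output node last. Node $i$ carries a polynomial $P_i(v,y,z_1,\dots,z_{i-1})$ of degree $\le d$. The network computes
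$$f_i=\sigma\bigl(P_i(v,y,f_1,\dots,f_{i-1})\bigr)\quad(i<m),\qquad \tau=P_m(v,y,f_1,\dots,f_{m-1}).$$
Its VC dimension is that of the formula $\tau>0$.

**THEOREM 6.** $\operatorname{VC-Dim}(A)\le ml(ml-1)+2ml\log(2mld)+8l$.

*Proof.* Since $\sigma'=\sigma(1-\sigma)$, for any input or weight variable $x$ we have
$$\frac{\partial f_i}{\partial x}=f_i(1-f_i)\Bigl(\frac{\partial P_i}{\partial x}+\sum_{h<i}\frac{\partial P_i}{\partial z_h}\,\frac{\partial f_h}{\partial x}\Bigr). \tag{2}$$
By induction this is a polynomial of degree $\le i(d+1)$ in $v,y,f_1,\dots,f_i$. So Theorem 5 applies with $s=1$, $q=m-1$ and $D=(2m-1)d$, and bounds the VC dimension by
$$lq(lq-1)+2ml\log(4mld)+6l .$$
Finally, $ml(ml-1)-lq(lq-1)=l\bigl((2m-1)l-1\bigr)\ge2ml-2l$. ∎

For fixed $d$ the bound is $O((lm)^2)$. For all $l,m,d$ it is smaller than the explicit bound of [KM97, Theorem 7], which in our notation is at least $ml(ml-1)+2ml\log(2ml^2d)+16l$.

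**4.2.** *Generalizations.* Suppose instead that the activations belong to a Pfaffian chain $\sigma_1,\dots,\sigma_q$ on $\mathbb R$ of degree $\le D$. List all the functions $\sigma_\nu(P_i)$, ordered first by $i$ and then by $\nu$. In (2), the factor $f_i(1-f_i)$ becomes $\sigma_\nu'(P_i)$, which has degree $\le dD$. The same induction shows that the list is a chain of length $\le mq$ and degree $\le md(D+1)$. Theorem 5 gives
$$\operatorname{VC-Dim}(A)\le(lmq)^2+O\bigl(lmq\log(2lmdD)\bigr).$$

## 5. OPTIMALITY OF THE COUNT?

Lemma 2 is an equality for $V$ half-spaces of $\mathbb R^l$ whose boundaries $W_j$ are in general position: both sides equal $\sum_{r\le l}\binom Vr$. The quadratic term of Theorem 6 comes entirely from the doubling of degrees in Lemma 3, and we have not improved its order. Any better estimate there would pass directly through Theorem 1.

## REFERENCES

[AB99] M. Anthony and P. L. Bartlett, "Neural Network Learning: Theoretical Foundations," Cambridge Univ. Press, 1999.

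[BCR98] J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer-Verlag, 1998.

[BPR96] S. Basu, R. Pollack, and M.-F. Roy, On the number of cells defined by a family of polynomials on a variety, *Mathematika* **43** (1996), 120–126.

[BPR05] S. Basu, R. Pollack, and M.-F. Roy, On the Betti numbers of sign conditions, *Proc. Amer. Math. Soc.* **133** (2005), 965–974.

[FP83] P. Frankl and J. Pach, On the number of sets in a null $t$-design, *European J. Combin.* **4** (1983), 21–23.

[K91] A. G. Khovanskii, "Fewnomials," Amer. Math. Soc., 1991.

[KM97] M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.* **54** (1997), 169–176.

[LN26] M. Lotz and A. Natarajan, Khovanskii's Bézout-type theorem for Pfaffian functions: A self-contained proof, and applications, arXiv:2607.29267, 2026.

[M64] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* **15** (1964), 275–280.

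[M65] J. Milnor, "Topology from the Differentiable Viewpoint," Univ. Press of Virginia, 1965.

[RBG01] L. Rónyai, L. Babai, and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, *J. Amer. Math. Soc.* **14** (2001), 717–735.

[S97] R. Smolensky, Well-known bound for the VC-dimension made easy, *Comput. Complexity* **6** (1997), 299–300.

[VG87] A. N. Varchenko and I. M. Gelfand, Heaviside functions of a configuration of hyperplanes, *Funct. Anal. Appl.* **21** (1987), 255–270.

[W68] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968), 167–178.

[Z03] T. Zell, "Quantitative Study of Semi-Pfaffian Sets," Ph.D. thesis, Purdue University, 2003; arXiv:math/0401079.
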